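# How Many Neighbors Must a Client Observe? A Sharp Threshold for Offline Federated Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wireless network, an agent's outcome can depend on more neighbors than any client logs. We determine how many of their actions must be recorded together to evaluate a new policy, with no assumption on how the actions interact. The answer is a sum $\Lambda$ of explicit per-agent divergences between the target and behavior policies. Below $\Lambda$, unlimited data can reveal almost nothing. Above it, an explicit weight has exponentially small bias. The transition has width $O(\sqrt\Lambda+1)$ for every pair of product policies. Under action coverage $C$, the worst-case threshold is $2\ln C$, independent of the neighborhood size, and it rises to $2H\ln C$ over horizon $H$ when neighbor states are also hidden. Recording $k$ neighbors reduces a small policy-shift bias $\tau$ to $(\Theta(\tau)/\sqrt{k+1})^{k+1}$.

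## 1. Introduction

Offline multi-agent reinforcement learning (MARL) lets an operator improve a network from its logs. Pessimism protects against poorly covered decisions (Jin et al., 2021), federation combines logs across sites (Woo et al., 2024), and graph locality restricts attention to nearby agents (Qu et al., 2022). F-GLOFF (Anonymous, n.d.) combines these ideas. It admits a client only if that client observes an agent's whole neighborhood, and its statistics retain only the agent's own action. Its guarantee therefore contains a *near-neighbor shift bias* proportional to $\tau$, the total variation distance between the neighbors' target and logged action distributions.

That design leaves open how much of a neighborhood a client has to observe. Estimators built from a few actions at a time are known in slate evaluation and network experiments (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023). They are unbiased when outcomes have low interaction order. Otherwise their bias is described through the omitted interactions (Eichhorn et al., 2024; Loomba & Eckles, 2026), which clients with partial views cannot estimate.

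We show that independent randomization by the agents can replace any assumption on interaction order. Our contributions are:

1. We introduce the *observability divergence* and prove that its sum over agents is the sharp threshold for the number of jointly recorded actions. The bounds are nonasymptotic and allow heterogeneous agents. For identical agents with full support, we find the limiting profile.

2. We derive the optimal dependence on coverage and on the near-neighbor shift. We also treat clients that observe neither the states nor the actions of the remaining agents.

3. We give a pessimistic federated learner whose weights attain the threshold. The standard orthogonal projection of the importance weight can need $2e\approx5.4$ times as many observed agents.

## 2. Offline MARL with Partially Observed Neighborhoods

Consider $n$ agents with finite state and action spaces, possibly random rewards $r_i\in[-1,1]$, discount $\gamma$, and a known initial distribution. Write $\Gamma=1/(1-\gamma)$ and $V^\pi=\sum_iV_i^\pi$. Given the state, agents randomize independently under a known behavior policy $\mu$ and under each $\pi$ in a finite class $\Pi$. We assume $\pi_j(\cdot\mid s)\ll\mu_j(\cdot\mid s)$.

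**Assumption 2.1 (Local sufficiency).** Each agent $i$ has a set of agents $J_i$, a context $x_i=x_i(s)\in\mathcal X_i$, and a summary $u_i\in\mathcal U_i$ determined by $x_i$. The law of $(r_i,u_i')$ given $(s,a)$ depends only on $(x_i,a_{J_i})$. The policies of agents in $J_i$ depend on $s$ only through $x_i$.

Let $\mathcal N_i^\kappa$ be the $\kappa$-hop neighborhood of $i$. With conditionally independent one-hop dynamics and radius-$\kappa_0$ policies, we may take $u_i=s_{\mathcal N_i^\kappa}$, $J_i=\mathcal N_i^{\kappa+1}$, and $x_i=s_{\mathcal N_i^{\kappa+1+\kappa_0}}$.

**Offline data.** A *$k$-local record* is a tuple $(x_i,a_O,r_i,u_i')$ generated under $\mu$, where the client's region $O\subseteq J_i$ has at most $k$ agents. Different records come from different transitions, so they cannot be joined. If we condition on the focal action and count only neighbors, the statistics of F-GLOFF correspond to $k=0$.

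**Observability bias.** Fix $i$, a context, and a target policy, and let $d=|J_i|$. Denote the target and behavior laws of $a_{J_i}$ by $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$. Discard actions of zero behavior probability and set
$$w_j=P_j/Q_j,\qquad W=\prod_jw_j.$$
Function norms are taken under $Q$. Let $\mathcal V_k$ be the span of functions of at most $k$ actions, and define
$$\Delta_k=\min_{f\in\mathcal V_k}\|W-f\|_1\in[0,1].$$

**Proposition 2.2 (Identification).** *We have*
$$\Delta_k=\max\big\{\mathbb E_Pr:\ |r|\le1,\ \ \mathbb E_Q[r\mid a_O]=0\text{ for all }|O|\le k\big\}.\tag{1}$$
*The laws of the $k$-local records determine the target mean of every $[-1,1]$-valued function of $(r_i,u_i')$ to within $\Delta_k$.*

*Conversely, there are two single-state MDPs on a star with identical record laws and $V^\pi=\pm\Gamma\Delta_k$. On one of them, any learner has expected regret at least $\Gamma\Delta_k/2$ against the better of $\pi$ and $\mu$, regardless of sample size.*

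The proof is standard duality (Appendix B.1). The task is to evaluate $\Delta_k$.

## 3. Observability Threshold Theory

**Definition 3.1 (Observability divergence).** For one agent, let
$$D(P_j\|Q_j)=\min_{0\le g\le\sqrt{w_j}}\Big\{1+\mathbb E_{Q_j}g^2-2(\mathbb E_{Q_j}g)^2\Big\}.$$
Write $D_j=D(P_j\|Q_j)$ and $\Lambda=\sum_jD_j$.

The divergence is computed from one scalar equation. Let $m_j$ be the largest solution of $m=\mathbb E_{Q_j}\min(\sqrt{w_j},2m)$, and put
$$g_j=\min(\sqrt{w_j},2m_j),\qquad h_j=\mathbb E_{Q_j}(w_j-g_j^2),\qquad v_j=\operatorname{Var}_{Q_j}g_j.$$
Lemma B.1 shows that $D_j=h_j+2v_j$. In terms of the fidelity $F_j=(\mathbb E_{Q_j}\sqrt{w_j})^2$, it also gives
$$1-F_j\le D_j\le\min\{1,2(1-F_j)\},\qquad D_j=2(1-F_j)\ \text{ if }w_j\le4F_j.\tag{2}$$

Throughout, $q=k+1$. For $q>\Lambda$, define
$$\varepsilon(\Lambda,k)=(\Lambda/q)^{q/2}e^{(q-\Lambda)/2}\le e^{-(q-\Lambda)^2/(4q)},$$
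and set $\varepsilon(\Lambda,k)=1$ otherwise.

**Theorem 3.2 (Sharp observability threshold).** *For all product laws $P\ll Q$ and all $k\ge0$,*
$$\Delta_k\le\varepsilon(\Lambda,k).$$
*If $k<\Lambda$, then*
$$\Delta_k\ge1-\frac{10\Lambda}{(\Lambda-k)^2}.$$

For any fixed accuracy in $(0,1)$, the required number of jointly observed agents is therefore $\Lambda+O(\sqrt\Lambda+1)$. The implicit constant depends only on the accuracy.

The upper bound is attained by an explicit weight. Expand
$$G(\omega)=\prod_j\Big[\big(m_j+\omega(g_j-m_j)\big)^2+\omega(w_j-g_j^2)\Big]=\sum_lc_l\omega^l,\tag{3}$$
and, for $q>\Lambda$, take
$$f=\sum_{l\le k}\big(1-(\Lambda/q)^{q-l}\big)c_l.\tag{4}$$
For $q\le\Lambda$, take $f=0$. The lower bound constructs an undetectable reward by averaging products of Möbius transformations. The optimality conditions of Definition 3.1 make the two constructions meet at $\Lambda$ (Appendices B.2–B.4).

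**Critical window.** The order $\sqrt\Lambda$ of the window cannot be improved in general.

**Theorem 3.3 (Gaussian profile).** *Let all agents share the same fixed pair $P_1\ne Q_1$, with $w_1>0$. Then $\sigma^2:=h_1+4v_1-D_1^2>0$. If $d\to\infty$ and $(k-dD_1)/(\sigma\sqrt d)\to t\in\mathbb R$, then*
$$\Delta_k\to1-\Phi(t),$$
*where $\Phi$ is the standard normal distribution function.*

The proof applies a smooth cutoff to both constructions (Appendix B.5).

**Coverage and near-neighbor shift.** We next take the worst case under two common measures of distribution shift.

**Theorem 3.4 (Optimal dependence on shift).** *Let suprema range over all $d$ and all product pairs $P\ll Q$.*

*(a) We have $\Lambda\le2\,\mathrm{KL}(P\|Q)$ and $\sup_{W\le C}\Lambda=2\ln C$. Hence, for fixed $\epsilon>0$ and $C\to\infty$,*
$$\sup_{W\le C}\Delta_k\to\begin{cases}1,&k\le(2-\epsilon)\ln C,\\0,&k\ge(2+\epsilon)\ln C.\end{cases}$$

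*(b) There are absolute constants $c,\tau_0>0$ such that, for all $\tau<\tau_0$ and $k\ge0$,*
$$\Big(\frac{\tau}{\sqrt{k+1}}\Big)^{k+1}\le\sup_{\mathrm{TV}(P,Q)\le\tau}\Delta_k\le\Big(\frac{c\tau}{\sqrt{k+1}}\Big)^{k+1}.$$

At $k=0$, part (b) shows that a bias linear in $\tau$ is unavoidable from the statistics of F-GLOFF for the focal agent. Each recorded neighbor gains one power of $\tau$, however many neighbors remain unrecorded. The proof is in Appendix B.6.

**Hidden neighbor states.** Now consider episodes of $H$ steps in which agent $j$ acts on its own context $y_{j,t}$ from a finite set, using stationary policies $\pi_j$ and $\mu_j$. The contexts and the return $Y\in[-1,1]$ may depend arbitrarily on the joint history. A client sees $Y$ and the context–action trajectories of at most $k$ agents. Let $F_j$ be agent $j$'s smallest fidelity over contexts, and define
$$\Lambda_H=2\sum_j(1-F_j^H).$$

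**Theorem 3.5 (Hidden states).** *There is a sum $f$ of functions of at most $k$ trajectories such that, in every environment,*
$$|\mathbb E_\mu[fY]-\mathbb E_\pi Y|\le\varepsilon(\Lambda_H,k).$$
*The worst-case expected error of every estimator satisfies the lower bound of Theorem 3.2 with $\Lambda=\Lambda_H/2$. It satisfies that bound with $\Lambda=\Lambda_H$ if each agent has $(\max_aw_j)^H\le4F_j^H$ at a minimizing context. Over policies with $\prod_j\max_{y,a}w_j\le C$, the worst-case threshold is $2H\ln C$.*

The proof replaces independence by a product supermartingale (Appendix B.7).

## 4. Federated Estimation and Algorithm

We return to the model of Sec. 2. Suppose every subset of $J_i$ of size at most $k$ lies in some client's region. Conditional on their contexts, agent $i$'s records are independent, and each of these clients has at least $N_i(x)$ records at context $x$. Set
$$M=\Big\lceil8\ln\Big(\frac{|\Pi|\sum_i|\mathcal X_i|}{\delta}\Big)\Big\rceil,\qquad \ell_i(x)=\lfloor N_i(x)/M\rfloor.$$
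With $\Lambda$ and $W$ evaluated at $(i,x,\pi)$, define
$$e_i^\pi(x)=\min\left\{2,\ \ 2\varepsilon(\Lambda,k)+17e^{2\Lambda}\|W\|_2\sqrt{\frac{(k+1)|\mathcal U_i|}{\ell_i(x)}}\right\}.$$
If $\ell_i(x)=0$, set $e_i^\pi(x)=2$ and use any valid model at $x$. Reward–transition pairs carry the norm $\|(r,p)\|=\max\{|r|,\sum_u|p(u)|\}$.

**Algorithm 1: Pessimistic learning from $k$-local records.** Perform steps 1–3 for each $(i,x,\pi)$.

1. Take the orthogonal (Efron–Stein) decomposition $f=\sum_{|S|\le k}f_S$ of (4). Assign each $S$ to one client observing it. Let $f_c$ be the sum assigned to client $c$.
2. Each client sends its averages of $f_c\cdot(r_i,\mathbf 1_{u_i'})$ over $M$ disjoint batches of size $\ell_i(x)$. The server sums each batch over clients.
3. Among these $M$ sums, choose the center of the smallest ball containing a strict majority. Project it onto $[-1,1]$ times the probability simplex to obtain $(\hat r(x),\hat P(\cdot\mid x))$.
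4. For each $(i,\pi)$, solve
$$\underline V_i^\pi(u)=\max\Big\{-\Gamma,\ \max_{x\mapsto u}\big[\hat r(x)+\gamma\hat P(\cdot\mid x)\underline V_i^\pi-\Gamma e_i^\pi(x)\big]\Big\}.$$
5. Return a policy $\hat\pi$ maximizing $\sum_i\mathbb E\,\underline V_i^\pi(u_i(s_0))$.

Let $\eta_i$ be the largest value of $|V_i^\pi(s)-V_i^\pi(\bar s)|$ over $\pi\in\Pi$ and states with $u_i(s)=u_i(\bar s)$. Under exponential decay of influence, it decreases geometrically in $\kappa-\kappa_0$.

**Theorem 4.1 (Federated policy guarantee).** *With probability at least $1-\delta$, for every $\pi\in\Pi$,*
$$V^\pi-V^{\hat\pi}\le\Gamma\sum_i\eta_i+2\Gamma^2\sum_i\mathbb E_{s\sim d^\pi}\,e_i^\pi(x_i(s)),$$
*where $d^\pi$ is the normalized discounted occupancy.*

The error consists of a locality bias, an observability bias, and a sampling term. The observability bias involves only the one-step divergence at contexts that the comparator visits. Covering all subsets can take $\binom dk$ regions, which is polynomial in $d$ at fixed coverage and accuracy. The proof is in Appendix C.

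## 5. Wireless Instantiation

**Random access.** Suppose each of $d$ interferers transmits with probability $p\le1/2$ in the logs and $p'$ under the target. The receiver's reward may be any bounded function of the transmitting set. Appendix D gives
$$\frac\Lambda d=\begin{cases}2\big(\sqrt{p'(1-p)}-\sqrt{p(1-p')}\big)^2,&p'\le4p(1-p),\\[2pt](p'-2p)/(1-2p),&p'>4p(1-p).\end{cases}\tag{5}$$
For $d=400$, $p=0.10$, and $p'=0.13$, the near-neighbor shift is about $0.65$, while $\Lambda\approx1.77$. Recording ten interferers at a time gives $\Delta_{10}<0.005$ for every receiver.

**Comparison with orthogonal projection.** Under product logging, the order-$k$ pseudoinverse estimator uses the orthogonal projection $W^{\le k}$ of $W$ onto $\mathcal V_k$. Its worst-case bias is $\|W-W^{\le k}\|_1$.

**Proposition 5.1.** *Fix $c\in(1,2e)$. Take $p=1/2$ and $2p'-1=\sqrt{2q/(cd)}$, so that $\Lambda\to q/c$ as $d\to\infty$. Then, as $q\to\infty$,*
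$$\liminf_{d\to\infty}\|W-W^{\le k}\|_1\ge(2e/c)^{q/2-o(q)}.$$

Throughout this range, projection has exponentially large worst-case bias, whereas (4) has exponentially small bias. The proof adapts a test used by Do & Dao (2026) for Hermite truncations (Appendix D).

## 6. Conclusion

The number of agents that a client must observe together is set by the observability divergence between the target and behavior policies. Our results assume a common known behavior policy and independent randomization. We do not claim that the sampling term or the factor $\Gamma^2$ in Theorem 4.1 is optimal. With hidden states, the worst-case threshold under coverage is exact, but a factor of two remains for individual policy pairs outside the condition of Theorem 3.5.

## 7. Impact Statement

These results may let operators log less information about neighboring users. They do not provide a privacy guarantee.

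## References

Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript under review, n.d.

Avital, A., Kontorovich, A., Vershynin, R., and Zou, G. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

Babenko, K. I. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22, 1958.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

Bohman, H. Approximate Fourier analysis of distribution functions. *Arkiv för Matematik*, 4, 1960.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11, 2023.

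Do, N. T. and Dao, Q. H. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

Eichhorn, M., Khan, S., Ugander, J., and Yu, C. L. Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979, 2024.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Lee, J. H., Mehrotra, A., and Zampetakis, M. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072, 2026.

Loomba, S. and Eckles, D. Off-policy causal estimation in networks. arXiv:2609.02756, 2026.

Mhaskar, H. N. and Saff, E. B. Where does the $L^p$-norm of a weighted polynomial live? *Transactions of the AMS*, 303, 1987.

Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

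Polyanskiy, Y. and Samorodnitsky, A. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. *Journal of Functional Analysis*, 277, 2019.

Qu, G., Wierman, A., and Li, N. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 70, 2022.

Swaminathan, A., et al. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.

Weinberger, T. Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358, 2026.

Woo, J., Shi, L., Joshi, G., and Chi, Y. Federated offline reinforcement learning: collaborative single-policy coverage suffices. arXiv:2402.05876, 2024.

## A. Related Work

**Uncertainty principles.** Polyanskiy & Samorodnitsky (2019) determine where a low-degree polynomial on the uniform cube can concentrate its $L^2$ mass, and Weinberger (2026) sharpens the remainder. Their degree boundary is half of (5) at $p=1/2$. Squaring an $L^2$ approximation, a device also used by Lee et al. (2026), explains the upper bound in that case. Theorem 3.2 shows that signed polynomials cannot improve on squaring there. It also identifies the optimum for all product laws, where it can be strictly below $2\sum_j(1-F_j)$. For identical binary agents, symmetrization leads to univariate weighted approximation, a discrete analog of the setting of Mhaskar & Saff (1987). We know of no earlier threshold for general product laws.

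**Importance sampling.** Chatterjee & Diaconis (2018) show that importance sampling typically needs about $e^{\mathrm{KL}}$ samples. Theorem 3.2 concerns a different resource, the number of coordinates visible in each sample.

**Techniques.** The duality (1) parallels bounded indistinguishability (Bogdanov et al., 2016). Complex analysis of partial observations appears in population recovery (Moitra & Saks, 2013). Lemma B.2 uses a classical multiplier (Babenko, 1958), and the band-limited averaging in Appendix B.4 follows Bohman (1960). Our Möbius factors are suggested by the equality case of Julia's boundary Schwarz lemma. The square-function comparison in Appendix B.6 parallels Avital et al. (2026).

## B. Additional Details for the Observability Threshold Theory

Unmarked expectations of functions of actions are under $Q$. We drop $j$ when treating one agent, and write $\mathrm i$ for the imaginary unit.

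### B.1. Proof of Proposition 2.2

Equation (1) is finite-dimensional $L^1$–$L^\infty$ duality for the subspace $\mathcal V_k$. If $f\in\mathcal V_k$ and $Y\in[-1,1]$ is a function of $(r_i,u_i')$, then the record laws determine $\mathbb E[fY]$. This differs from the target mean $\mathbb E[WY]$ by at most $\|W-f\|_1$.

For the converse, let $r$ attain (1). Give the center of the star a reward in $\{-1,1\}$ with conditional mean $r(a)$ in one MDP and $-r(a)$ in the other. All other rewards are zero. Given $a_O$, the reward is a fair sign in both MDPs, so the record laws agree.

We have $V^\pi=\pm\Gamma\Delta_k$ and $V^\mu=0$. Every policy has opposite values in the two MDPs, so a learner's two expected regrets sum to $\Gamma\Delta_k$. ∎

### B.2. Structure of the divergence

**Lemma B.1.** *There is a function $b$ with values in $[-1,1]$ such that*
$$\mathbb Eb=0,\qquad g=m(1+b),\qquad w=g^2\ \text{ on }\{b<1\}.$$
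*Moreover, $v=m^2\mathbb Eb^2$, $m^2+h+v=1$, $D=h+2v$, and (2) holds.*

*Proof.* The solutions of the equation for $m$ form a compact set containing zero. If $m>0$, take $b=g/m-1$.

If $m=0$, then $Q(w>0)<1/2$. Indeed, otherwise $\mathbb E\min(\sqrt w,2t)-t$ would be nonnegative for small $t>0$ and nonpositive at $t=1$, giving a positive solution. Take $b=1$ on $\{w>0\}$, and elsewhere take the constant in $(-1,0)$ that makes $\mathbb Eb=0$.

In both cases the displayed properties hold, $v=m^2\mathbb Eb^2$, and $m^2+v+h=\mathbb Ew=1$.

Let $0\le\tilde g\le\sqrt w$. Both $w$ and $\tilde g$ vanish on $\{b=-1\}$, which we omit from the following fractions. Cauchy–Schwarz gives $(\mathbb E\tilde g)^2\le\mathbb E[\tilde g^2/(1+b)]$. Hence
$$1+\mathbb E\tilde g^2-2(\mathbb E\tilde g)^2\ge1-\mathbb E\Big[w\,\frac{1-b}{1+b}\Big]=1-m^2\mathbb E(1-b^2)=h+2v.$$
The choice $\tilde g=g$ attains this value.

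The choices $\tilde g=0$ and $\tilde g=\sqrt w$ give the upper bounds in (2). Since $m\le\sqrt F$, we have $D\ge h+v=1-m^2\ge1-F$. If $w\le4F$, then $m=\sqrt F$ and $h=0$, so $D=2(1-F)$. ∎

### B.3. Upper bound in Theorem 3.2

**Lemma B.2 (Damped truncation).** *Let $A(\omega)=\sum_lA_l\omega^l$ be a polynomial with coefficients in a complex normed space. For $R>1$,*
$$\Big\|A(1)-\sum_{l\le k}(1-R^{-2(q-l)})A_l\Big\|\le R^{-q}\max_{|\omega|=R}\|A(\omega)\|.$$

*Proof.* Draw $\theta$ from the Poisson kernel, so that $\mathbb E_\theta e^{\mathrm il\theta}=R^{-|l|}$ for all integers $l$. The vector on the left equals $\mathbb E_\theta[(Re^{\mathrm i\theta})^{-q}A(Re^{\mathrm i\theta})]$. ∎

The factors of (3) are
$$G_j(\omega)=m_j^2(1+b_j\omega)^2+\omega(w_j-g_j^2).$$
They satisfy $G_j(1)=w_j$, and their constant terms do not depend on the action. Thus $G(1)=W$ and $c_l\in\mathcal V_l$.

For $|\omega|=R\ge1$, the identity $\mathbb Eb_j=0$ gives
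$$\|G_j(\omega)\|_1\le m_j^2+R^2v_j+Rh_j\le1+\tfrac12(R^2-1)D_j.$$
By independence,
$$\|G(\omega)\|_1\le e^{(R^2-1)\Lambda/2}.\tag{6}$$
If $q>\Lambda>0$, Lemma B.2 with $R^2=q/\Lambda$ shows that (4) satisfies $\|W-f\|_1\le\varepsilon(\Lambda,k)$. If $\Lambda=0$, then $f=W=1$. If $q\le\Lambda$, the choice $f=0$ suffices. ∎

### B.4. Lower bound in Theorem 3.2

For $\omega=e^{\mathrm i\theta}$ and $|b|<1$, define
$$B_b(\omega)=\frac{1+b\omega}{1+b/\omega}=b\omega+(1-b^2)\sum_{l\ge0}(-b)^l\omega^{-l},$$
and set $B_{\pm1}(\omega)=\pm\omega$. All these functions have modulus one. Let
$$U_\theta(a)=\prod_jB_{b_j(a_j)}(e^{\mathrm i\theta}).$$

*Step 1: a client sees only frequencies at most $k$.* Each factor has frequencies at most $1$ in $\theta$. The coefficient of frequency $1$ is $b_j$, whose mean is zero, so averaging over $a_j$ leaves only frequencies at most $0$. Therefore, for $|O|\le k$, the function $\mathbb E[U_\theta\mid a_O]$ has an absolutely convergent Fourier series supported on frequencies $l\le k$.

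*Step 2: the target mean oscillates at frequency $\Lambda$.* For every $b\in[-1,1]$, direct expansion gives
$$(1+b)^2B_b=(1+b)^2+2b(1+b)(\omega-1)-(\omega-1)^2\Big(\frac b\omega-\frac{b^2B_b}{\omega^2}\Big).$$
The excess $w-g^2$ is supported on $\{b=1\}$, where $B_b=\omega$. Lemma B.1 thus yields
$$\mathbb E_PB_b=h\omega+m^2\mathbb E[(1+b)^2B_b]=1+D(\omega-1)+\frac{(\omega-1)^2}{\omega^2}\,m^2\mathbb E[b^2B_b].$$
The last term has modulus at most $\theta^2v\le\theta^2D/2$. The term $1+D(\omega-1)$ is the characteristic function of a Bernoulli variable of mean $D$, so it is within $\theta^2D/2$ of $e^{\mathrm i\theta D}$. Hence $|\mathbb E_PB_b-e^{\mathrm i\theta D}|\le\theta^2D$. Telescoping the product, whose factors have modulus at most one, gives
$$|\mathbb E_PU_\theta-e^{\mathrm i\theta\Lambda}|\le\theta^2\Lambda\qquad(\theta\in\mathbb R).\tag{7}$$

*Step 3: remove the visible frequencies.* Put $L=\Lambda-k$ and $\phi(t)=(1-4t^2/L^2)_+$. Draw $\theta\in\mathbb R$ with density proportional to $|\int\phi(t)e^{\mathrm it\theta}dt|^2$. Its characteristic function is the normalized autocorrelation of $\phi$, so it vanishes at arguments of modulus at least $L$. By Plancherel,
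$$\mathbb E_\theta\theta^2=\frac{\int(\phi')^2}{\int\phi^2}=\frac{10}{L^2}.$$
Define
$$r(a)=\operatorname{Re}\mathbb E_\theta\big[e^{-\mathrm i\theta\Lambda}U_\theta(a)\big].$$
Then $|r|\le1$. Every $l\le k$ satisfies $|l-\Lambda|\ge L$, so Step 1 gives $\mathbb E[r\mid a_O]=0$ for $|O|\le k$. By (7), $\mathbb E_Pr\ge1-10\Lambda/L^2$. Equation (1) completes the proof. ∎

### B.5. Proof of Theorem 3.3

Since $w>0$, we have $m>0$ and $b>-1$. Put $\zeta=2b/(1+b)$. Lemma B.1 gives
$$\mathbb E_P\zeta=h+2v=D,\qquad\mathbb E_P\zeta^2=h+4v.$$
If $\zeta$ were constant, then $b=0$ and $w=1$, which is excluded. Thus $\sigma>0$, and $S_d=(\sum_j\zeta_j-dD)/(\sigma\sqrt d)$ converges in law under $P$ to a standard normal variable $S$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported. Write $\chi(z)=\int\hat\chi(y)e^{\mathrm iyz}dy$, where $\hat\chi$ is integrable, and set $\theta=y/(\sigma\sqrt d)$.

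*Upper bound.* Take $\chi$ supported in $(-\infty,t)$. For large $d$,
$$f_d=\sum_l\chi\Big(\frac{l-dD}{\sigma\sqrt d}\Big)c_l=\int\hat\chi(y)e^{-\mathrm i\theta dD}G(e^{\mathrm i\theta})\,dy$$
belongs to $\mathcal V_k$. Since $G_j'(1)=w_j\zeta_j$, we have, uniformly over the finite action set,
$$G_j(e^{\mathrm i\theta})/w_j=\exp\big(\mathrm i\theta\zeta_j+\theta^2\nu(a_j)+O(|\theta|^3)\big)$$
for a fixed function $\nu$. The $P$-mean of the left side is $m^2+he^{\mathrm i\theta}+ve^{2\mathrm i\theta}$. Comparing coefficients of $\theta^2$ gives $\mathbb E_P\nu=0$.

For fixed $y$, the variable $\theta^2\sum_j\nu(a_j)$ is therefore bounded and tends to zero in $P$-probability. Also $d|\theta|^3\to0$. It follows that
$$\|e^{-\mathrm i\theta dD}G(e^{\mathrm i\theta})-We^{\mathrm iyS_d}\|_1\to0.$$
By (6), this norm is at most $2$ for every $y$. Dominated convergence gives $\|f_d-W\chi(S_d)\|_1\to0$, so $\limsup\Delta_k\le1-\mathbb E\chi(S)$.

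*Lower bound.* Take $\chi$ supported in $(t,\infty)$, and put
$$r_d=\operatorname{Re}\int\hat\chi(y)e^{-\mathrm i\theta dD}U_\theta\,dy.$$
By Step 1 of Appendix B.4, $r_d\perp\mathcal V_k$ for large $d$. The phase of $B_b(e^{\mathrm i\theta})$ is smooth and odd near zero, with derivative $\zeta$. For fixed $y$, we therefore have $e^{-\mathrm i\theta dD}U_\theta=e^{\mathrm iyS_d}+O(d^{-1/2})$, uniformly over all joint actions.

Dominated convergence gives $\|r_d-\chi(S_d)\|_\infty\to0$. After rescaling $r_d$ by $1+o(1)$, equation (1) gives $\liminf\Delta_k\ge\mathbb E\chi(S)$.

Letting the two cutoffs increase to the indicators of their half-lines proves the theorem. ∎

### B.6. Proof of Theorem 3.4

*(a)* By (2) and Jensen's inequality,
$$D_j\le-2\ln F_j=-4\ln\mathbb E_{P_j}w_j^{-1/2}\le2\,\mathrm{KL}(P_j\|Q_j).$$
Summing gives $\Lambda\le2\,\mathrm{KL}(P\|Q)$, which is at most $2\ln C$ when $W\le C$.

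For sharpness, take $d$ large and let each $P_j$ be a point mass at an action of behavior probability $C^{-1/d}\ge1/2$. Then $W\le C$, $F_j=C^{-1/d}$, and $w_j\le4F_j$. Hence $\Lambda=2d(1-C^{-1/d})\to2\ln C$. The two limits follow from Theorem 3.2.

*(b)* For the lower bound, take $d=q$ signs that are uniform under $Q$ and have mean $\tau/\sqrt q$ under $P$. For $\tau\le1$,
$$2\,\mathrm{TV}(P,Q)\le\sqrt{(1+\tau^2/q)^q-1}\le\sqrt2\,\tau.$$
The product of the signs is feasible in (1) and has target mean $(\tau/\sqrt q)^q$.

For the upper bound, assume $P\ne Q$ and put
$$\xi_j=w_j-1,\qquad T=\Big(\sum_j\xi_j^2\Big)^{1/2},\qquad\alpha=\mathbb ET,\qquad\Psi(u)=\frac{u^2}{1+u}.$$
We have $T\le|\xi_j|+T_{-j}$, where $T_{-j}$ omits coordinate $j$, is independent of $\xi_j$, and has mean at most $\alpha$. With $0/0=0$, Jensen's inequality gives
$$\alpha=\sum_j\mathbb E\frac{\xi_j^2}T\ge\sum_j\mathbb E\frac{\xi_j^2}{|\xi_j|+\alpha}=\alpha\sum_j\mathbb E\Psi(|\xi_j|/\alpha).$$
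For complex $z$,
$$|1+z|\le1+\operatorname{Re}z+\min\{|z|^2/2,\,2|z|\}\le1+\operatorname{Re}z+3\Psi(|z|).$$
Also $\Psi(tu)\le t^2\Psi(u)$ for $t\ge1$. Therefore $A(\omega)=\prod_j(1+\omega\xi_j)=\sum_lA_l\omega^l$ satisfies
$$\|A(\omega)\|_1\le e^{3t^2}\qquad(|\omega|=t/\alpha,\ t\ge1).\tag{8}$$

We next bound $\alpha$ by $\tau$. Cauchy's estimate gives $\|A_l\|_1\le e^3\alpha^l$. The Marcinkiewicz–Zygmund inequality for independent centered variables states that $\|\sum_j\xi_j\|_1\ge c_0\alpha$, for an absolute $c_0\in(0,1]$.

For $\lambda\in[0,1]$, resample each coordinate from $Q_j$ with probability $1-\lambda$. This channel preserves $Q$ and sends $P$ to the law with density $A(\lambda)$. Thus, when $\lambda\alpha\le1/2$,
$$2\tau\ge\|A(\lambda)-1\|_1\ge c_0\lambda\alpha-2e^3(\lambda\alpha)^2.$$
Set $\alpha_0=c_0/(4e^3)$ and choose $\lambda\alpha=\min(\alpha,\alpha_0)$. We obtain $\tau\ge c_0\min(\alpha,\alpha_0)/4$. For $\tau<\tau_0:=c_0\alpha_0/4$, this forces $\alpha\le4\tau/c_0<1$.

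Finally, $A_l\in\mathcal V_l$ and $A(1)=W$. Lemma B.2 and (8), with $R=\sqrt q/\alpha$, give $\Delta_k\le(e^3\alpha/\sqrt q)^q$. ∎

### B.7. Proof of Theorem 3.5

Let $w_{j,t}$ be the product of agent $j$'s likelihood ratios before step $t$, and put $\beta_j=F_j^{H/2}$. Define
$$A(\omega)=\prod_j\big(\beta_j+\omega(\sqrt{w_{j,H}}-\beta_j)\big)^2.$$
Then $A(1)$ is the episode's likelihood ratio. The coefficient of $\omega^l$ is a sum of functions of at most $l$ trajectories.

Fix $|\omega|=R\ge1$ and set
$$Z_{j,t}=\beta_j^2|1-\omega|^2+R^2w_{j,t}-2(R^2-\operatorname{Re}\omega)\,\beta_jF_j^{(H-t)/2}\sqrt{w_{j,t}}.$$
Since $F_j\le1$ and $R^2\ge\operatorname{Re}\omega$, we have $Z_{j,t}\ge|\beta_j(1-\omega)+\omega\sqrt{w_{j,t}}|^2$, with equality at $t=H$.

Condition on the history and all contexts at step $t$. Under $\mu$, each new likelihood ratio has mean one, and its square root has mean at least $\sqrt{F_j}$. The variables $Z_{j,t+1}$ are thus conditionally independent and nonnegative, with means at most $Z_{j,t}$. Their product is a supermartingale, so
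$$\mathbb E_\mu|A(\omega)|\le\prod_jZ_{j,0}=\prod_j\big(1+(R^2-1)(1-\beta_j^2)\big)\le e^{(R^2-1)\Lambda_H/2}.$$
Lemma B.2 gives the upper bound as in Appendix B.3. The resulting weight does not depend on the environment.

For the lower bound, freeze each context at a minimizer and treat an agent's $H$ actions as one action, of fidelity $F_j^H$. By (2), the summed divergence is at least $\Lambda_H/2$, and it equals $\Lambda_H$ under the stated condition. Use the two rewards of Appendix B.1 as returns and apply Theorem 3.2, whose lower bound increases with $\Lambda>k$.

Finally, $1-F_j^H\le H\ln\max_{y,a}w_j$, so coverage $C$ gives $\Lambda_H\le2H\ln C$. The example in Appendix B.6(a) satisfies the stated condition for large $d$ and has $\Lambda_H\to2H\ln C$. ∎

## C. Additional Details for Federated Estimation

We prove Theorem 4.1 in three steps.

**Size of the weight.** For $|\omega|=1$, put $t=|1-\omega|^2\in[0,4]$. Then
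$$|G_j(\omega)|\le m^2|1+b\omega|^2+w-g^2=w-tm^2b.$$
Since $\mathbb E[wb]=h+m^2\mathbb E[b^2(2+b)]\ge v$,
$$\|G_j(\omega)\|_2^2\le\mathbb Ew^2+m^2v\,t(t-2)\le\mathbb Ew^2+8v\le e^{4D}\,\mathbb Ew^2.$$
The multipliers in (4) lie in $[0,1]$. Cauchy–Schwarz and Parseval's identity on the unit circle give
$$\|f\|_2^2\le q\sum_l\|c_l\|_2^2\le qe^{4\Lambda}\|W\|_2^2.\tag{9}$$

**Model error.** Fix $(i,x,\pi)$ with $\ell_i(x)\ge1$. The mean of a batch estimate is within $\varepsilon(\Lambda,k)$ of the true target reward–transition pair. Orthogonality gives $\sum_c\|f_c\|_2^2=\|f\|_2^2$. By independence, both the reward variance and the sum of the transition-coordinate variances are at most $\|f\|_2^2/\ell_i(x)$. The mean squared deviation in our norm is therefore at most
$$\varrho^2=2|\mathcal U_i|\,\|f\|_2^2/\ell_i(x).$$

We use the metric median-of-means argument (Hsu & Sabato, 2016). Each batch is within $2\varrho$ of its mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority are, except with probability $e^{-M/8}$. The selected ball then has radius at most $4\varrho$ and contains one of these batches, so its center is within $6\varrho$ of the mean.

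Projection at most doubles the distance to the true pair. By (9), $12\sqrt2<17$, and a union bound, all model errors are at most $e_i^\pi(x)$ with probability at least $1-\delta$. We work on this event.

**Pessimism.** Drop $i$ and $\pi$. The operator in step 4 is a contraction on $[-\Gamma,\Gamma]^{\mathcal U}$, so $\underline V$ is well defined. Write $\mathcal T\underline V(s)=\mathbb E_\pi[r+\gamma\underline V(u')\mid s]$. Since $1+\gamma\Gamma=\Gamma$, the bracket in step 4, evaluated at $x(s)$, lies in
$$\big[\mathcal T\underline V(s)-2\Gamma e(x(s)),\ \mathcal T\underline V(s)\big].$$
The lower endpoint gives $\underline V(u(s))\ge\mathcal T\underline V(s)-2\Gamma e(x(s))$. Iterating along $\pi$ yields
$$\mathbb E[V(s_0)-\underline V(u(s_0))]\le2\Gamma^2\,\mathbb E_{d^\pi}e.\tag{10}$$

For the other direction, let $s$ attain $E=\max_s[\underline V(u(s))-V(s)]$. If $\underline V(u(s))=-\Gamma$, then $E\le0$. Otherwise some $\bar s$ with $u(\bar s)=u(s)$ satisfies
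$$\underline V(u(s))\le\mathcal T\underline V(\bar s)\le V(\bar s)+\gamma E\le V(s)+\eta+\gamma E.$$
In both cases $E\le\Gamma\eta$. Apply this bound to $\hat\pi$ and (10) to the comparator, sum over agents, and use the selection rule in step 5. ∎

## D. Additional Details for the Wireless Instantiation

**Derivation of (5).** Write $p=\sin^2\alpha$ and $p'=\sin^2\beta$, with angles in the first quadrant. Then $F=\cos^2(\beta-\alpha)$. The condition $w\le4F$ becomes $\sin(2\alpha-\beta)\ge0$ and $\cos(2\alpha-\beta)\ge0$. For $p\le1/2$, this is equivalent to $p'\le4p(1-p)$, and (2) gives the first case.

Otherwise the transmit action is clipped, and
$$m=\frac{\sqrt{(1-p)(1-p')}}{1-2p},\qquad b(1)=1,\qquad b(0)=-\frac p{1-p}.$$
Substituting into $D=1-m^2\mathbb E(1-b^2)$ gives the second case.

**Proof of Proposition 5.1.** By (5), $\Lambda=d\big(1-\sqrt{1-2q/(cd)}\big)\to q/c$. Encode actions as signs, so that $w_j=1+a_j\sqrt{2q/(cd)}$.

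Test $W-W^{\le k}$ against $\exp(\mathrm i\sqrt{q/d}\sum_ja_j)$, which has modulus one. With $z=q\sqrt{2/c}$, the resulting expectation converges as $d\to\infty$ to
$$e^{-q/2}\sum_{l\ge q}\frac{(\mathrm iz)^l}{l!}=e^{-q/2}\,\frac{(\mathrm iz)^q}{q!}\int_0^1q(1-u)^{q-1}e^{\mathrm izu}\,du.$$
As $q\to\infty$, the integral tends to $(1-\mathrm i\sqrt{2/c})^{-1}\ne0$. By Stirling's formula, the remaining factor has modulus $(2e/c)^{q/2-o(q)}$. ∎
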